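# Multiscale Flow Prediction in Polynomial Time from Near-Linear Training Data for Gated Gradient Models of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Payment amounts range over many orders of magnitude, so predictions of them are judged by relative error. The gated gradient model was designed for such data, but its training is non-convex, it overfits, and it has no guarantee on unobserved edges. We give a polynomial-time learner which competes with this model on any graph and any non-vanishing flow, under a random split of the edges. For fixed dimension $K$ and accuracy $\epsilon$, an average degree polylogarithmic in the number of nodes suffices, whatever the range of the amounts. The expected relative test error, capped at one, is then within $\epsilon$ of that of the best gated model in hindsight, when that model is also charged $\epsilon$ times its gross flow. The charge matters only where the channels of the model cancel, and it adds at most $2\epsilon$ for $K=1$. Noise-free flows are predicted on most edges to within $\epsilon$ times the gross flow, however strong the cancellation. With bounded cancellation and few outliers, a degree of $K^2$ times polylogarithmic factors suffices. We also prove a lower bound for every graph in terms of its cores. Finally, assuming local pseudorandom generators, our first guarantee cannot be achieved in polynomial time with a degree bound polynomial in $K$ and $1/\epsilon$.

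## 1. Introduction

A payment network carries transfers of a few cents alongside transfers of millions. A system which monitors it by comparing observed and predicted amounts must be accurate at all of these scales. It must also be trained on data which already contain the anomalies it is meant to find.

(Ceylan et al., 2021) formalise this as stationary flow prediction: given the amounts on some edges of a graph, infer the rest from learned node representations. Their gated gradient model is a sum of $K$ channels, each a difference of node potentials multiplied by a gate. They prove that it approximates every flow if the gates are sufficiently expressive and $K$ is twice the maximum degree.

That theorem concerns fitting, whereas their experiments locate the difficulty in prediction. The optimiser stalls at poor stationary points, and on ethereum data every $K>1$ overfits. They conjecture that overfitting is driven by sparsity and low clustering, and they call for a gentler regulariser which would admit larger models. It remained open whether any efficient method predicts as well as the best gated model, and on which graphs.

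In this work, we address these questions by learning, for each edge, a measure on the possible amounts. We regularise the Fourier transform of these measures in the logarithm of the amount. Changing a scale only changes a phase, so large potentials are not penalised, and training becomes a semidefinite program. The learner is improper: its predictions come from node representations, but need not form a gated flow.

Our contributions are 1) a polynomial-time learner which, for fixed $K$ and polylogarithmic average degree, matches the best gated model on arbitrary data up to $\epsilon$ and a charge for cancellation (Theorem 1), 2) a guarantee relative to the gross flow for noise-free data, with no condition on cancellation (Theorem 2), 3) a learner whose degree requirement is nearly quadratic in $K$ when cancellation is bounded and outliers are few (Theorem 3) and 4) two lower bounds, one in terms of the cores of an arbitrary graph (Theorem 4) and one, under a cryptographic assumption, on the dependence on $K$ (Theorem 5).

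## 2. Background

Let $E$ be a set of ordered pairs $ij$ of elements of $\{1,\dots,n\}$. The *max-norm* $\gamma_2(M)$ of $M\in\mathbb C^E$ is the least $R$ for which there are vectors with $\|a_i\|^2,\|b_j\|^2\le R$ and $M_{ij}=\langle a_i,b_j\rangle$ for all $ij\in E$. It is a norm, and $\gamma_2(M)\le R$ is a semidefinite constraint on a $2n\times2n$ Gram matrix. (Srebro & Shraibman, 2005) show that its balls generalise under any sampling distribution.

We use two classical inequalities. Grothendieck's inequality (Pisier, 2012) states that, for real $w_{ij}$ and real vectors of norm at most one,
$$\Big|\sum w_{ij}\langle a_i,b_j\rangle\Big|\le 2\max_{s,t\in\{\pm1\}^n}\sum w_{ij}s_it_j .$$
The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) states that, for independent uniform signs $\zeta_e$, a bounded set $T$ of real vectors and a 1-Lipschitz $\Phi$ with $\Phi(0)=0$,
$$\mathbb E\sup_{t\in T}\Big|\sum\zeta_e\Phi(t_e)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum\zeta_et_e\Big| .$$

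## 3. Related Works

### 3.1. Flow Prediction

(Jia et al., 2019) and (Demirci et al., 2026) infer missing flows from approximate conservation at the nodes, which we do not assume. (Chen et al., 2024) give entrywise bounds under arbitrary sampling for additive models, the bipartite counterpart of ungated gradient flows. (Cruickshank et al., 2023) study when exact algebraic measurements identify generic node parameters. We instead allow arbitrary parameters and corrupted amounts, and we require an efficient algorithm.

### 3.2. Matrix Completion

The distribution-free bounds of (Srebro & Shraibman, 2005) and (Hazan et al., 2012) control additive error in units of the largest entry. For amounts between $2^{-B}$ and $2^B$, they give small relative error only when the degree is exponential in $B$. (Kelner et al., 2023) complete most of an arbitrary low-rank matrix to high precision, but from uniform samples of all pairs. Here the samples are confined to a given graph. Moreover, one gated channel can already be a rescaled Cauchy matrix, which has full rank.

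### 3.3. Semidefinite Relaxations

(Christiano, 2014) and (Awasthi et al., 2015) compete efficiently with all assignments of finitely many labels to the nodes. The degree they need is at least linear in the number of labels, which is exponential in $KB$ for discretised potentials.

Our proofs combine several earlier ideas. One semidefinite block per character is used for synchronisation by (Bandeira et al., 2015). Our block systems are the blocky matrices of (Hambardzumyan et al., 2023). The logarithmic cost of a comparison goes back to (Kwapień & Pełczyński, 1970) and is used for learning rankings by (Hazan et al., 2012). Abstention, which appears in Theorem 2, is familiar from reliable learning (Kalai et al., 2012).

## 4. Flow Prediction in Relative Error

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes and $m\ge1$ edges, each written $e=ij$ with $i<j$. A flow is any $\mathbf y\in\mathbb R^E$ with $2^{-B}\le|y_e|\le2^B$, where $B\ge1$. Each edge is placed in $E_{\rm train}$ independently with probability $p\in(0,1)$, and otherwise in $E_{\rm test}$. We put $q=p(1-p)$. A learner sees $G$, $B$, $p$, the parameters of the guarantee sought and the training amounts.

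For $v\in\mathbb R^E$, define
$$\operatorname{tr}(v)=\frac1{pm}\sum_{e\in E_{\rm train}}v_e,\qquad \operatorname{te}(v)=\frac1{(1-p)m}\sum_{e\in E_{\rm test}}v_e .$$
The loss, and the test error of a prediction $\hat{\mathbf y}$, are
$$\ell(y,x)=\min\{1,\ |x-y|/|y|\},\qquad \operatorname{err}(\hat{\mathbf y})=\mathbb E\,\operatorname{te}\big(\ell(y_e,\hat y_e)\big).$$
The expectation is over the split and the learner's randomness. One minus the mean loss is the area over $[0,1]$ under the cumulative distribution of relative errors, the curve by which (Ceylan et al., 2021) compare models. Predicting zero has error one.

Throughout, $0<\epsilon\le1/4$. The constants in $O(\cdot)$ are absolute, and $C$ is a sufficiently large absolute constant.

### 4.1. Benchmark

A gated gradient model of dimension $K$ has unrestricted parameters $\mathbf z^{(i)},\mathbf u^{(i)}\in\mathbb R^K$. Its channels, flow and gross flow are
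$$f_{k,ij}=\frac{z^{(j)}_k-z^{(i)}_k}{1+e^{-u_k^{(i)}-u_k^{(j)}}},\qquad f_e=\sum_{k=1}^Kf_{k,e},\qquad g_e=\sum_{k=1}^K|f_{k,e}| .$$
We compete with the best model chosen with knowledge of all amounts:
$$\operatorname{opt}_{K,\epsilon}(\mathbf y)=\inf_{\mathbf z,\mathbf u}\ \frac1m\sum_{e\in E}\min\Big\{1,\ \frac{|f_e-y_e|+\epsilon g_e}{|y_e|}\Big\}.\tag{1}$$
The charge $\epsilon g_e$ is the most that $f_e$ can move when each channel is perturbed by a relative amount $\epsilon$. If $|f_e|\ge2|y_e|$, the loss is one even without the charge. Hence the charge adds at most $2\kappa\epsilon$ on any edge with $g_e\le\kappa|f_e|$. In particular,
$$\operatorname{opt}_{1,\epsilon}\le\operatorname{opt}_{1,0}+2\epsilon.\tag{2}$$

The charge is also small for models with random channel scales. Take any model and multiply the potentials of channel $k$ by $e^{w_k}$, where the $w_k$ are independent with densities at most $b$. Let $\kappa=K/\sqrt\epsilon$. If $g_e>\kappa|f_e|$, then the largest channel $k$ satisfies $|f_e-f_{k,e}|/|f_{k,e}|\in(1-\sqrt\epsilon,1+\sqrt\epsilon)$. Given the other channels, this confines $w_k$ to an interval of length at most $3\sqrt\epsilon$. By a union bound over $k$, the charge adds at most $(2+3b)K\sqrt\epsilon$ in expectation, however $\mathbf y$ depends on the model.

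### 4.2. Cores

The *$D$-core* of $G$ is what remains after repeatedly deleting nodes of degree less than $D$. Let $\mu_G(D)$ be the fraction of edges outside it. Each deletion removes fewer than $D$ edges, so
$$\mu_G(D)\le Dn/m.\tag{3}$$

Our learners run on the $D$-core and predict zero elsewhere, which costs at most $\mu_G(D)$. The core has at most $2/D$ nodes per edge, and our benchmarks are sums of non-negative terms over edges. It therefore suffices to prove Theorems 1–3 without the term $\mu_G(D)$, assuming $n/m\le2/D$. We do so below.

## 5. Piecewise Structure of the Gated Gradient Model

A *block system* is a set $\{ij\in E: a(i)=b(j)\}$, where $a$ and $b$ are labellings of $V$. Its *blocks* are the sets of its edges with a common label. Any set $\{ij\in E:i\in I,\ j\in I'\}$ is a block system. So is the intersection of two block systems, as one sees by using pairs of labels.

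We say that $X\in\mathbb R^E$ *has $J$ pieces* if $E$ can be partitioned into at most $J$ block systems, on each of which $X_{ij}=\alpha_i\beta_j$ for some real vectors $\alpha,\beta$. If $X$ and $Y$ have $J$ and $J'$ pieces, then $|X|$ has $J$ pieces, and $X/Y$ has $JJ'$ pieces provided $Y$ has no zero. All operations are entrywise. Let $\lambda=\lceil\log_2 2n\rceil$.

**Lemma 1.** *For any reals $s_i,t_j$, the set $E$ can be partitioned into at most $2\lambda$ block systems such that, on each, either $s_i<t_j$ throughout or $s_i\ge t_j$ throughout. Moreover, each block has a number $c$ which lies weakly between $s_i$ and $t_j$ for all of its edges $ij$.*

*Proof.* Sort the $2n$ numbers, putting the $t$'s first in ties, and write their ranks with $\lambda$ binary digits. Group the edges by the first digit in which the two ranks differ and by which rank is larger. Each group is a block system, with blocks indexed by the common prefix. Within a block, all ranks of $s$'s lie on one side of all ranks of $t$'s, which gives $c$. □

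**Lemma 2.** *Let $0<\eta\le1/2$, and let $X$ and $Y$ have $J$ and $J'$ pieces. Then there is a $Z$ with $O(JJ'(\log n+\eta^{-2}))$ pieces such that $|Z-X-Y|\le\eta(|X|+|Y|)$.*

*Proof.* Intersect the two partitions, and consider one resulting system, on which $X_{ij}=\alpha_i\beta_j$ and $Y_{ij}=\alpha'_i\beta'_j$. Split it into at most 81 systems on which the signs of these four factors, in $\{-,0,+\}$, are constant. Where $X$ or $Y$ vanishes, take $Z=X+Y$.

On each remaining system, $Y_{ij}/X_{ij}=\pm e^{s_i+t_j}$ with a fixed sign. Put
$$h=\eta/2,\qquad c_{ij}=\lfloor s_i/h\rfloor+\lfloor t_j/h\rfloor,\qquad N=\lceil h^{-1}\log(1/\eta)\rceil+1,$$
so that $hc_{ij}\le s_i+t_j<hc_{ij}+\eta$.

Where $c_{ij}>N$, we have $|X|\le\eta|Y|$ and take $Z=Y$. Where $c_{ij}<-N$, we have $|Y|\le\eta|X|$ and take $Z=X$. By Lemma 1, each of these sets is a disjoint union of at most $2\lambda$ systems. For each integer $|c|\le N$, the set where $c_{ij}=c$ is a single system. There we take $Z=(1\pm e^{hc})X$, whose error is $|Y|(1-e^{hc-s_i-t_j})\le\eta|Y|$. Since $N=O(\eta^{-2})$, the count follows. □

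The next lemma approximates every gated model using a number of pieces which does not depend on its parameters.

**Lemma 3.** *Let $0<\eta\le1/2$ and fix a gated model of dimension $K$.*

*(a) For each $k$ there is an $X_k$ with $(\eta^{-1}\log n)^{O(1)}$ pieces and $|X_k-f_k|\le\eta|f_k|$.*

*(b) There are $X$ and $T$ with $(K\eta^{-1}\log n)^{O(K)}$ pieces such that $|X-f|\le\eta g$ and $|T-g|\le\eta g$.*

*Proof.* (a) Apply Lemma 1 with $s_i=z_k^{(i)}$ and $t_j=z_k^{(j)}$, and write on each block
$$z_k^{(j)}-z_k^{(i)}=(z_k^{(j)}-c)+(c-z_k^{(i)}).$$
Within a system, the block of an edge, and hence $c$, is determined by either endpoint. Thus each summand has $2\lambda$ pieces. The summands never have opposite signs, so Lemma 2 approximates their sum to relative error $\eta/3$. It does the same for the denominator $1+e^{-u_k^{(i)}}e^{-u_k^{(j)}}$, a sum of two positive arrays with one piece each. The quotient of the approximations has relative error at most $(2\eta/3)/(1-\eta/3)\le\eta$.

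(b) Apply (a) with $\eta'=\eta/(2K)$, and add the $X_k$ one at a time using Lemma 2 with precision $\eta'$. By induction, the $k$th partial sum has error at most $((1+\eta')^k-1)\sum_{l\le k}|f_l|$, and $(1+\eta')^K-1\le\eta$. Each step multiplies the number of pieces by $(K\eta^{-1}\log n)^{O(1)}$. Adding the $|X_k|$ instead gives $T$. □

### 5.1. Interpretation

Lemma 3 evaluates the model in floating-point arithmetic with a short mantissa and an unbounded exponent. The piece containing an edge records a few mantissas and the outcomes of a few comparisons. The exponent is never recorded, because on each piece it is a sum of one contribution from each endpoint. The regulariser of the next section is blind to such sums.

## 6. Learning with Multiscale Amounts

### 6.1. Regulariser

Fix $0<\eta\le1/10$, and put
$$A=\lceil\eta^{-1}(B+\log(K/\eta))\rceil,\qquad L=4A+1,\qquad \mathcal X=\{\pm e^{\eta a}:a\in\mathbb Z,\ |a|\le A\}.$$
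Let $\bar y_e\in\mathcal X$ be $y_e$ rounded on the logarithmic scale, so that $|\log(\bar y_e/y_e)|\le\eta/2$. We use the $2L$ multiplicative characters
$$\chi(\pm e^{\eta a})=(\pm1)^s\exp(2\pi\mathrm i\,ta/L),\qquad s\in\{0,1\},\ t\in\mathbb Z_L .$$
The ratios of points of $\mathcal X$ correspond bijectively to $\mathbb Z_2\times\mathbb Z_L$. Hence every real function $h$ on these ratios has a unique expansion $h=\sum_\chi c_\chi\chi$. By Cauchy–Schwarz and Parseval,
$$\|h\|_*:=\sum_\chi|c_\chi|\le\Big(\sum_r h(r)^2\Big)^{1/2}.\tag{4}$$

Let $\mathcal P_R$ be the set of families $P=(P_e)_{e\in E}$ of non-negative measures on $\mathcal X$ such that
$$\gamma_2\big(P^\chi\big)\le R\ \text{ for every }\chi,\qquad\text{where } P^\chi_e=\sum_{x\in\mathcal X}P_e(x)\chi(x).\tag{5}$$
This set is compact and convex. We first show that it contains the arrays of Sec. 5.

**Lemma 4.** *Let $X$ have $J$ pieces. There are an array $X'$, with $X'_e=e^{\theta_e}X_e$ and $|\theta_e|\le\eta$, and a family $P\in\mathcal P_{4\lambda^2J}$ such that on each edge one of the following holds:*

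*(i) $X'_e\in\mathcal X$, and $P_e$ is the unit mass at $X'_e$;*

*(ii) $P_e=0$, and either $|X_e|\le\eta|y_e|/K$ or $|X_e|\ge|y_e|/\eta$.*

*Proof.* On each piece, round the non-zero factors on the logarithmic scale to numbers $\alpha'_i,\beta'_j$ of the form $\pm e^{\eta a}$, and let $X'_{ij}=\alpha'_i\beta'_j$. Define $P_e$ by (i) if $X'_e\in\mathcal X$, and put $P_e=0$ otherwise. In the latter case $|X_e|\le e^{-\eta A}$ or $|X_e|\ge e^{\eta A}$, which gives (ii).

Once the nodes with zero factors are discarded, membership in $\mathcal X$ amounts to two comparisons. By Lemma 1, the edges in case (i) are thus partitioned into at most $4\lambda^2J$ systems. Take one of them, with labellings $a,b$, and let the $\mathbf e_l$ be orthonormal vectors indexed by labels. The inner product of $\chi(\alpha'_i)\mathbf e_{a(i)}$ and $\overline{\chi(\beta'_j)}\mathbf e_{b(j)}$ is $\chi(X'_{ij})$ on the system and zero elsewhere, if discarded nodes receive the zero vector. So $P^\chi$ is a sum of at most $4\lambda^2J$ arrays of max-norm at most one. □

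Next we show that $\mathcal P_R$ cannot overfit. Write $P_e[h]=\sum_xP_e(x)h(x/\bar y_e)$.

**Lemma 5.** *Let $\Phi$ be 1-Lipschitz with $|\Phi(0)|\le1$, and let $v_e(P)=\Phi(P_e[h])$. For every flow $\mathbf y$,*
$$\mathbb E\sup_{P\in\mathcal P_R}\big|\operatorname{te}(v(P))-\operatorname{tr}(v(P))\big|=O\Big((1+R\|h\|_*)\sqrt{\tfrac n{qm}}\Big).$$

*Proof.* Let $\xi_e$ indicate that $e\in E_{\rm train}$. The difference equals $(qm)^{-1}\sum_e(p-\xi_e)v_e$. The constant $\Phi(0)$ contributes at most $(qm)^{-1/2}$ in expectation, so we may assume $\Phi(0)=0$.

Let $\xi'$ be an independent copy of $\xi$, and let $F=\{e:\xi_e\ne\xi'_e\}$, so that $\mathbb E|F|=2qm$. Given $F$, the differences $\zeta_e=\xi'_e-\xi_e$ on $F$ are independent uniform signs. By Jensen's inequality and the contraction principle, the expected supremum is at most
$$\frac2{qm}\,\mathbb E\sup_P\Big|\sum_{e\in F}\zeta_eP_e[h]\Big|\le\frac2{qm}\sum_\chi|c_\chi|\ \mathbb E\sup_P\Big|\sum_{e\in F}\zeta_e\overline{\chi(\bar y_e)}\,P_e^\chi\Big| .$$

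Fix $\chi$. By (5), $P^\chi_{ij}=R\langle a_i,b_j\rangle$ with vectors of norm at most one. Splitting $\chi(\bar y_e)$ and the inner products into real and imaginary parts gives four real bilinear forms. By Grothendieck's inequality, each is bounded by
$$2R\max_{s,t\in\{\pm1\}^n}\sum_{ij\in F}\zeta_{ij}w_{ij}s_it_j,$$
where the $w_{ij}\in[-1,1]$ depend only on $\chi$ and $\mathbf y$. This is a maximum of $4^n$ sub-Gaussian sums with variance proxy $|F|$, so its mean given $F$ is $O(R\sqrt{n|F|})$. Finally, $\mathbb E\sqrt{|F|}\le\sqrt{2qm}$. □

### 6.2. Optimisation

Each learner below optimises a piecewise linear training objective over $\mathcal P_R$, and each of these problems is a semidefinite program. It has $m|\mathcal X|$ scalar variables and $2L$ Hermitian blocks of size $2n$. The bound $R$ enters only through its binary representation.

The feasible set is bounded. An interior point is given by uniform measures of mass $1/(8n)$ and Gram matrices with diagonal $R/2$ and all free entries zero. The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible solution within $\eta$ of the optimum in time polynomial in $n$, $B$, $K$, $1/\eta$ and $1/q$. In every case, $1/\eta$ is polynomial in $1/\epsilon$ and, in Sec. 7, in $\kappa$.

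The Gram vectors are the learned node representations. Those of $i$ and $j$ determine every $P^\chi_{ij}$, and hence $P_{ij}$.

In the proofs, $\hat P$ denotes the computed solution, and $\Delta=\sup_{P\in\mathcal P_R}|\operatorname{te}(v(P))-\operatorname{tr}(v(P))|$ for the objective $v$ in use.

### 6.3. Arbitrary Flows

Our main result makes no assumption on how the amounts were generated.

**Theorem 1.** *Let $D=q^{-1}(K\epsilon^{-1}\log n)^{CK}$. There is a polynomial-time learner such that, for every graph $G$ and every flow $\mathbf y$ as in Sec. 4,*
$$\operatorname{err}(\hat{\mathbf y})\le\operatorname{opt}_{K,\epsilon}(\mathbf y)+\mu_G(D)+\epsilon.\tag{6}$$

*Proof.* Let $\eta=\epsilon/6$ and $h(r)=\max\{0,1-|1-r|\}$, so that $\ell(y,x)=1-h(x/y)$. The function $h$ vanishes outside $(0,2)$, where it satisfies $h(r)\le r$. Thus (4) gives
$$\|h\|_*^2\le4/(1-e^{-2\eta})\le4/\eta .$$
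Also, $h$ is 2-Lipschitz as a function of $\log|r|$ on each half-line.

Let $R=(K\eta^{-1}\log n)^{O(K)}$ be the bound obtained from Lemmas 3(b) and 4. The learner maximises $\operatorname{tr}(v(P))$, with $v_e(P)=P_e[h]$, over those $P\in\mathcal P_R$ whose measures have mass at most one. On edge $e$ it predicts $x$ with probability $\hat P_e(x)$, and zero with the remaining probability. Since $n/m\le2/D$, Lemma 5 gives $\mathbb E\Delta\le\eta$.

Fix any gated model. Let $X$ be given by Lemma 3(b), and let $P^*$ be the family obtained from it by Lemma 4. Then
$$P^*_e[h]\ge h(X_e/y_e)-3\eta .$$
In case (i) this is the Lipschitz bound, and in case (ii) it holds because $h(X_e/y_e)\le\eta$. The family $P^*$ is feasible and does not depend on the split, so
$$\mathbb E\operatorname{te}(v(\hat P))\ge\mathbb E\operatorname{tr}(v(P^*))-\eta-\mathbb E\Delta\ge\frac1m\sum_eh(X_e/y_e)-5\eta .$$
Replacing $\bar y_e$ by $y_e$ on the left costs at most another $\eta$. Hence
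$$\operatorname{err}(\hat{\mathbf y})\le\frac1m\sum_e\ell(y_e,X_e)+6\eta .$$
Since $|X_e-y_e|\le|f_e-y_e|+\epsilon g_e$, taking the infimum over models proves (6). □

The threshold $D$ does not depend on $B$. By (3), the term $\mu_G(D)$ is at most $\epsilon$ once $m\ge Dn/\epsilon$. For fixed $K$, $\epsilon$ and $p$, this asks for only $n\operatorname{polylog}n$ edges. For $K=1$, the dimension selected on the ethereum data, (2) shows that the learner then matches the uncharged optimum to within $4\epsilon$.

### 6.4. Noise-Free Flows

If many edges have strong cancellation, the benchmark (1) can be large even for data generated by the model. Such flows can still be predicted accurately relative to the gross flow, although the learner never observes it.

**Theorem 2.** *Let $D$ be as in Theorem 1. There is a polynomial-time learner such that, whenever the flow $\mathbf y$ equals $f$ for some gated model of dimension $K$,*
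$$\mathbb E\operatorname{te}\big(\mathbb 1[\,|\hat y_e-y_e|>\epsilon g_e\,]\big)\le\mu_G(D)+\epsilon .$$

*Proof.* Let $\eta=\epsilon^2/100$ and $\Lambda=2/\epsilon$. Call $x\in\mathcal X$ *right* for $e$ if $|x/\bar y_e-1|\le\epsilon/2$. This implies $|x-y_e|\le\epsilon|y_e|\le\epsilon g_e$.

Take $X$ and $T$ from Lemma 3(b), and let $W=\{e:|X_e|\ge\epsilon T_e/2\}$. Outside $W$ we have $|y_e|\le\epsilon g_e$, so zero is an acceptable prediction. On $W$ we have $|y_e|\ge\epsilon g_e/4$, and therefore $|X_e-y_e|\le\epsilon|y_e|/25$.

On a common piece of $X$ and $T$, after zero factors are split off, membership in $W$ is a comparison of logarithms of the factors. By Lemma 1, $X\mathbb 1_W$ has $(K\epsilon^{-1}\log n)^{O(K)}$ pieces. Lemma 4 then gives $P^*\in\mathcal P_R$, with $R$ of the same form. It is a unit mass at a right value on $W$ and is zero elsewhere.

Let $a_e$ be the mass that $P_e$ puts on right values, and let $b_e$ be its remaining mass. The learner maximises $\operatorname{tr}(v(P))$ over $\mathcal P_R$, where
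$$v_e(P)=\min\{1,\Lambda a_e\}-\Lambda^2b_e .$$
Here $a_e=P_e[h]$ and $b_e=P_e[1-h]$ for an indicator $h$ with $\|h\|_*=O(\eta^{-1/2})$, by (4). Applying Lemma 5 to both terms gives $\mathbb E\Delta\le\eta$.

From now on, $a_e$ and $b_e$ refer to $\hat P$. With probability $\min\{1,\Lambda(a_e+b_e)\}$ the learner samples from the normalised measure $\hat P_e$, and otherwise it predicts zero. Its probability of failure on $e$ is at most
$$\phi_e=\mathbb 1_W(e)\big(1-\min\{1,\Lambda a_e\}\big)+\Lambda b_e .$$

Now consider $P'=(1-1/\Lambda)\hat P+P^*/\Lambda\in\mathcal P_R$. Passing from $\hat P$ to $P'$ raises the first term of $v_e$ to one on $W$, and lowers it by at most $1/\Lambda$ elsewhere. It raises the second term by $\Lambda b_e$. So $\phi_e\le v_e(P')-v_e(\hat P)+1/\Lambda$. Since $\hat P$ is within $\eta$ of optimal on the training edges,
$$\mathbb E\operatorname{te}(\phi)\le\eta+2\,\mathbb E\Delta+1/\Lambda\le\epsilon .\qquad\square$$

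## 7. Models of Large Dimension

The exponential dependence on $K$ comes from adding the channels in Lemma 3(b). To avoid it, we let $P_e$ carry one unit mass for each channel and leave the addition to the loss function.

**Theorem 3.** *Let $\kappa\ge1$ and $D=q^{-1}K^2(\kappa\epsilon^{-1}\log(nBK))^C$. There is a polynomial-time learner with the following property. Suppose that a gated model of dimension $K$ and a set $O$ of at most $\alpha m$ edges satisfy*
$$g_e\le\kappa|y_e|\ \text{ for }e\notin O,\qquad\frac1m\sum_{e\notin O}\frac{|f_e-y_e|}{|y_e|}\le\delta .$$
*Then $\operatorname{err}(\hat{\mathbf y})\le4\delta+12K\kappa\alpha+\mu_G(D)+\epsilon$.*

*Proof.* Let $\eta=\epsilon/(30\kappa)$, $\psi(r)=r\,\mathbb 1[|r|\le2\kappa]$ and $\omega(r)=2\kappa\,\mathbb 1[|r|>2\kappa]$. For a measure $\nu$ on $\mathcal X$ and $x\in\mathcal X$, put
$$S(\nu,x)=\Big|1-\sum_w\nu(w)\psi(w/x)\Big|+\sum_w\nu(w)\omega(w/x).$$
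The learner minimises $\operatorname{tr}(v(P))$ over $\mathcal P_R$, with $v_e(P)=S(P_e,\bar y_e)$ and $R$ specified below. It predicts an $x\in\mathcal X$ minimising $S(\hat P_e,x)$.

We first bound the loss by $S$. Let $|x_1|\le|x_2|$ and $r=x_1/x_2$. For every $w$,
$$|\psi(w/x_2)-r\psi(w/x_1)|\le\omega(w/x_1),$$
because the left side vanishes when $|w/x_1|\le2\kappa$ and is at most $2\kappa$ otherwise. Summing against $\nu$ and using the triangle inequality gives $|1-r|\le S(\nu,x_1)+S(\nu,x_2)$. Both $\ell(x_1,x_2)$ and $\ell(x_2,x_1)$ are at most $2|1-r|$, as is seen by treating $|r|\ge1/2$ and $|r|<1/2$ separately. By the choice of the prediction,
$$\ell(\bar y_e,\hat y_e)\le4S(\hat P_e,\bar y_e).\tag{7}$$

Next, apply Lemma 4 to each $X_k$ of Lemma 3(a), and let $P^*$ be the sum of the $K$ resulting families. It lies in $\mathcal P_R$ with $R=K(\eta^{-1}\log n)^{O(1)}$. On every edge, $v_e(P^*)\le1+2K\kappa\le3K\kappa$.

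Let $e\notin O$. A channel in case (i) satisfies $|X'_{k,e}/\bar y_e-f_{k,e}/y_e|\le3\eta|f_{k,e}/y_e|$, so it stays below the cutoff $2\kappa$. A channel in case (ii) cannot satisfy $|X_{k,e}|\ge|y_e|/\eta$, so it has $|f_{k,e}|\le2\eta|y_e|/K$. Therefore
$$v_e(P^*)\le|1-f_e/y_e|+5\eta\kappa .$$

Finally, (4) gives $\|\psi\|_*=O(\kappa\eta^{-1/2})$. The function $\omega/(2\kappa)$ is the indicator of an interval of exponents in $\mathbb Z_L$, independent of sign. Its coefficient at frequency $t$ has modulus at most $1/(2|t|)$ for $0<|t|<L/2$, so $\|\omega\|_*=O(\kappa\log L)$. Lemma 5 and the choice of $D$ give $\mathbb E\Delta\le\eta$. Comparing $\hat P$ with $P^*$ and using (7),
$$\operatorname{err}(\hat{\mathbf y})\le4(\delta+3K\kappa\alpha+5\eta\kappa+2\eta)+\eta\le4\delta+12K\kappa\alpha+\epsilon .\qquad\square$$

## 8. Lower Bounds

### 8.1. Graph Sparsity

The next theorem shows that a core term is unavoidable on every graph. Its degree count is in the style of (Chiba & Nishizeki, 1985).

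**Theorem 4.** *Let $G$ be any graph, $d\ge1$ an integer, $K\ge4d+1$ and $2^B\ge2n$. For every learner, efficient or not, there is a flow $\mathbf y$ with $\operatorname{err}(\hat{\mathbf y})\ge\mu_G(d)/4$ which is a limit of gated flows of dimension $K$ satisfying $g_e\le3|y_e|$ on all edges.*

*Proof.* Let $E'$ be the set of edges outside the $d$-core, and orient each of them away from the endpoint deleted first. Every out-degree is less than $d$, and the degrees of the deleted nodes sum to at most $2|E'|$.

Colour the nodes independently and uniformly with $4d$ colours. Call an edge $v\to w$ *private* if the colour $c(w)$ appears neither at $v$ nor at another neighbour of $v$. This fails with probability at most $\deg(v)/(4d)$, so the expected number of failures is at most $|E'|/2$. Fix a colouring with at least $|E'|/2$ private edges.

For each colour $k$, set $u_k^{(v)}=2U$ if $c(v)=k$, and $u_k^{(v)}=-U$ otherwise. As $U\to\infty$, gate $k$ tends to one on edges touching colour $k$ and to zero elsewhere. For each private edge $v\to w$, let $z^{(v)}_{c(w)}$ be an independent uniform sign. Set all other potentials of these channels to zero. In the limit, each private edge receives its own sign from one channel, and no other edge receives anything.

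Add one channel with $u^{(i)}=0$ and $z^{(i)}=i/n$, which contributes a value in $[1/(2n),1/2)$ to every edge. The limiting flow $\mathbf y$ lies in the allowed range, and $g_e\le3|y_e|$ for all large $U$.

The amount on a private test edge takes two equally likely values of opposite sign, independently of everything the learner sees. Any prediction has loss one for at least one of them. The error averaged over the signs is thus at least $|E'|/(4m)$, and some choice of signs attains this. □

For this class of flows, Theorems 3 and 4 place the best worst-case error on $G$ between
$$\tfrac14\,\mu_G\big(\lfloor(K-1)/4\rfloor\big)\qquad\text{and}\qquad\mu_G\big(K^2\operatorname{polylog}(nBK)\big)+\epsilon,$$
for fixed $p$ and $\epsilon$. This supports the sparsity half of the conjecture of (Ceylan et al., 2021). High clustering, on the other hand, is neither necessary nor sufficient. A triangle-free $D$-regular graph has $\mu_G(D)=0$, whereas a clique on $d$ nodes has $\mu_G(d)=1$. Our bounds do not exclude an effect of clustering between the two thresholds.

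### 8.2. Dependence on the Dimension

Theorem 1 loses no factor on the benchmark, while Theorem 3 is polynomial in $K$. We show that these features cannot be combined, under the following assumption on the generator of (Goldreich, 2000).

**Assumption.** For every integer $s\ge2$ there are $w$ and a predicate $\pi:\{0,1\}^w\to\{0,1\}$ with the following property. Let $M=N^s$, let $x\in\{0,1\}^N$ be uniform, and let $S_1,\dots,S_M$ be independent uniform $w$-tuples of distinct indices. Given the tuples, every polynomial-time algorithm distinguishes $(\pi(x_{S_j}))_{j\le M}$ from uniform bits with advantage $o(1)$ as $N\to\infty$.

(Applebaum & Lovett, 2016) propose candidate predicates. (Daniely & Vardi, 2021) use the version with advantage $1/3$ to prove hardness of learning, and we follow their general approach.

**Theorem 5.** *Under this assumption, there is no constant $c$ for which a polynomial-time learner always satisfies (6) with $D=(KB\epsilon^{-1}\log n)^c$, even for $p=1/2$.*

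*Proof.* Suppose such a learner exists. Take an integer $s>\max\{c,1\}$ with its predicate $\pi$, and let $\epsilon=2^{-w}/(10(w+1))$. The predicate is not constant. After reordering its inputs, there are therefore $b,b'$ differing only in the last position, with $\pi(b)=0$ and $\pi(b')=1$.

Let $G$ be complete bipartite with $M$ nodes on each side, the left nodes having the lower indices. Left node $i$ has an independent uniform seed $x^i$, right node $j$ has the tuple $S_j$, and edge $ij$ has the bit $\beta_{ij}=\pi(x^i_{S_j})$. Independently for each edge, draw $r$ uniformly from $\{1,\dots,w+1\}$, and if $r\ge w$, replace it by $w+1-\beta_{ij}$. Put $y_{ij}=\epsilon^r$.

Consider
$$f_{ij}=\epsilon^{w+1}+\sum_{a=1}^w\sum_{v=1}^N\epsilon^a\,\mathbb 1[x^i_v\ne b_a]\,\mathbb 1[S_j(a)=v].$$
This is a limit of gated flows with $K=wN+1$ non-negative channels. Channel $(a,v)$ has potential $0$ on the left and $\epsilon^a$ on the right. Its gate parameter is $U$ at nodes whose indicator is one and $-2U$ elsewhere, with $U\to\infty$. The constant term takes one further channel.

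Let $t$ be the first position at which $x^i_{S_j}$ differs from $b$, with $t=w+1$ if there is none. Then $\epsilon^t\le f_{ij}\le(1+2\epsilon)\epsilon^t$, so the summand in (1) is at most $4\epsilon$ when $r=t$. Given $x^i_{S_j}$, this event has probability $1/(w+1)$ if $t<w$. If $t\ge w$, then $t=w+1-\beta_{ij}$ and the probability is $2/(w+1)$. Hence
$$\Pr[r=t]=\frac{1+2^{1-w}}{w+1}=\frac1{w+1}+20\epsilon .$$
Since $B$ and $\epsilon$ are constants, $M\ge D$ for large $N$, and so $\mu_G(D)=0$. By (6), the expected value of $1-\ell$ on a test edge is at least $1/(w+1)+15\epsilon$.

Given tuples and a challenge string, use the string as the bits of one uniformly chosen left node, and generate all other left nodes as above. Run the learner and choose a uniform edge at that node. If it is a test edge, accept with probability $1-\ell$, and otherwise reject. A pseudorandom string is accepted with probability at least $\frac12(\frac1{w+1}+15\epsilon)$.

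For a uniform string, the exponent $r$ on a test edge at that node is uniform and independent of the learner's input. Every prediction $x$ satisfies
$$\sum_r\big(1-\ell(\epsilon^r,x)\big)\le1+2\epsilon+2\epsilon^2+\dots\le1+4\epsilon,$$
because only ratios $x/\epsilon^r\in(0,2)$ contribute, each at most the smaller of one and itself. So a uniform string is accepted with probability at most $\frac12(\frac1{w+1}+4\epsilon)$. The advantage exceeds the constant $5\epsilon$, contradicting the assumption. □

## 9. Conclusions

We have shown that a convex program predicts flows in relative error as well as the best gated gradient model of fixed dimension, up to $\epsilon$ and a charge for cancellation, on every graph of sufficiently large polylogarithmic average degree. The amount of data needed depends on neither the range of the amounts nor the size of the parameters. With bounded cancellation and few outliers, the same regulariser handles large models, and the cores of the graph bound the achievable error from both sides.

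The results are asymptotic. The degrees they require far exceed those of the ethereum graph studied by (Ceylan et al., 2021), and we make no claim about practical running time. Two questions remain open: whether the cancellation charge can be removed from Theorem 1 for $K\ge2$, and whether the gap between the thresholds $K$ and $K^2\operatorname{polylog}(nBK)$ can be closed.
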